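\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{{\bf Z}}
\newcommand{\RR}{{\bf R}}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\e}{\epsilon}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\title{Noise-independent equilibrium selection\\ in spatial multi-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}: We study noisy best-response dynamics of translation-invariant, finite-range games on $\Z^d$, with or without a potential. A strategy is half-space dominant if it is the unique best response whenever the neighbors on one side of a generic hyperplane use it. We prove that below a noise level depending only on the dimension and the range, the dynamics then converges exponentially fast to a unique stationary state in which almost all players use that strategy. The probabilities of mistakes must be positive, but they may be arbitrarily biased against it. For two-strategy coordination games without ties we also prove converse results. Under parallel updating we characterize the games in which a strategy is selected for every small noise. For centrally symmetric games without inertia, under sequential or parallel updating, either one strategy is half-space dominant or both equilibria persist for every small noise. The second case occurs for an open set of payoffs in a three-player game.

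\section{Introduction}

When agents adjust to their neighbors and occasionally err, a large population may settle on one of several Nash equilibria. One would like to tell from the payoffs which one it will be. The usual tool is {\bf stochastic stability} \cite{foya}, in which the population is fixed and the noise tends to zero. It has two weaknesses. Bergin and Lipman \cite{berlip} showed that its prediction depends on how mistakes are modeled. Mi\c{e}kisz \cite{mie} pointed out that for a large population the limits should be taken in the opposite order, and called the resulting notion {\bf low-noise ensemble stability}.

Ensemble stability was determined in \cite{mie} for certain three-player potential games with log-linear noise, where stationary states are Gibbs states. For a nonpotential three-player game on a circle only stochastic stability was found, and it turned out to depend both on the noise and on the number of players. This leads to the question studied here. Which spatial games have an equilibrium that a large population selects at a small fixed noise level, whatever the noise is?

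The answer is given by the behavior of a player who sits on a flat boundary between two conventions. We call a strategy $A$ {\bf half-space dominant} if it is the unique best response whenever the neighbors on one side of a generic hyperplane through the player use $A$. For translation-invariant games of finite range on $\Z^d$ we prove three theorems.

Theorem 1 says that a half-space dominant strategy is selected, for any finite number of strategies. The stationary state is unique, it is approached exponentially fast, and in it almost all players use $A$. Mistakes must have probability at most $\e_0$, which depends only on the dimension and the range. Mistakes leading to $A$ must have positive probability, but may be arbitrarily rarer than all others. The estimates are uniform on large tori, so they apply to both orders of limits.

Theorem 2 concerns two-strategy coordination games without ties under parallel updating, that is, all nonconstant monotone binary cellular automata. It gives a necessary and sufficient condition for $A$ to be selected for every small positive noise. Toom \cite{toom} determined when such an automaton \emph{preserves} a homogeneous state under every small noise. Theorem 2 determines when it \emph{reaches} that state from every initial configuration.

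Theorem 3 concerns those games of this class which are centrally symmetric and have no inertia, and it covers sequential updating as well. Either one strategy is half-space dominant, or there are at least two stationary states for every small noise. The second alternative occurs in a planar version of the nonpotential game of \cite{mie}.

Let us describe the closest earlier work. Blume \cite{blume} treated log-linear noise by means of Gibbs states. Ellison \cite{ellis1,ellis2} proved stochastic stability of risk-dominant and $1/2$-dominant strategies on the circle and on the nearest-neighbor planar torus. Lee, Szeidl, and Valentinyi \cite{lsv} allowed state-dependent mistakes on large planar tori. These last three papers concern two-player games and send the noise to zero first. At fixed noise, Gray \cite{gray82} proved ergodicity of attractive nearest-neighbor systems with positive rates on $\Z$. Chen \cite{chen} studied the effect of arbitrarily rare spontaneous births in nearest-neighbor growth models with sexual reproduction, and this is the nearest precursor of Theorem 1. Crawford and De Roeck \cite{cdr} showed that exponential ergodicity of an attractive system survives perturbations whose allowed size depends on that system. Several other classes of noisy automata are shown to be ergodic in \cite{mst}.

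Our proof of Theorem 1 combines a hierarchy of sparse errors, an idea of G\'acs \cite{gacs}, with the induction on the dimension of a growing face used in bootstrap percolation \cite{schon,bbms}. The new ingredient is a family of droplets which obey, at every scale, the same half-space rule as single players. The persistence statements use a block reduction to Toom's theorem, in the manner of \cite{gray99,chlee}.

Section 2 defines the model. Section 3 states the selection theorem, which is proved in Sections 4--6. Section 7 contains the classification results, and Section 8 is a summary.

\section{Spatial multi-player games}

Players occupy the sites of $\Lambda$, which is $\Z^d$ or a torus $(\Z/n\Z)^d$, and choose strategies from a finite set $S$ with $|S|\ge2$. Let $D(x,s)$ be the set of lattice sites within Euclidean distance $s$ of $x$. We fix an integer range $r\ge1$ and put $N=D(0,r)$. In a configuration $X\in S^\Lambda$ the player $x$ sees $Y=(X_{x+y})_{y\in N}$, and his payoff from a strategy $s$ is $\nu(s,Y)$. The function $\nu$ is arbitrary. For example, it may be a sum of payoffs from two-player or three-player games. If it does not depend on the current strategy $Y_0$, the game has {\bf no inertia}. We write $X^A$ for the configuration in which everybody plays $A$.

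A revising player who sees $Y$ adopts $s$ with probability $p(s|Y)$.

\begin{defi}
Let $0<\delta\le\e<1$. We call $p$ an {\bf $(\e,\delta)$-rule} if for every $Y$ the best responses have total probability at least $1-\e$ and every strategy has probability at least $\delta$. We put $K=\log\delta/\log\e\ge1$, so that $\delta=\e^K$.
\end{defi}

State-independent noise and log-linear noise are examples. In the {\bf sequential} dynamics players revise at the times of independent Poisson processes of rate one. On a torus this has the same stationary state as updating one randomly chosen player at each step. In the {\bf parallel} dynamics all players revise independently at times $1,2,\dots$.

Let $\mu_n$ be the stationary state on the torus of side $n$. Given a family of rules with $\e\to0$, the configuration $X^A$ is stochastically stable on that torus if $\lim_{\e\to0}\mu_n(X^A)>0$. It is low-noise ensemble stable if
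$$\lim_{\e\to0}\ \limsup_{n\to\infty}\ \mu_n(X_0\ne A)=0 .$$
This is the definition of \cite{mie} with periodic boundary conditions.

A vector $u\in\RR^d$ is {\bf generic} if $u\cdot y\ne0$ for all $y\in N\setminus\{0\}$. For such $u$ let
$$N_u=\{y\in N:\ u\cdot y<0\}.$$

\begin{defi}
$A$ is {\bf half-space dominant} if, for every generic $u$, it is the unique best response to every $Y$ which equals $A$ on $N_u$.
\end{defi}

\begin{defi}
$A$ is {\bf robustly selected} if there is $\e_0>0$ such that, for every $(\e,\delta)$-rule with $\e\le\e_0$, the dynamics on $\Z^d$ converges from every initial configuration to a unique stationary state $\mu$, and $\mu(X_0\ne A)\le\sqrt\e$.
\end{defi}

\section{Stochastic and ensemble stability}

\begin{theo}
There are $\e_0>0$ and $C<\infty$, depending only on $d$ and $r$, with the following property. Let $A$ be half-space dominant, and consider the sequential or parallel dynamics with any $(\e,\delta)$-rule, $\e\le\e_0$. Let $\Lambda$ be $\Z^d$ or a torus of side at least $CK^C$. Then there is a unique stationary state $\mu$, and
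\begin{equation}\label{dens}
\mu(X_0\ne A)\le\sqrt\e .
\end{equation}
For every initial configuration and every finite $F\subset\Lambda$, the total variation distance on $F$ between the law of $X(t)$ and $\mu$ is at most
\begin{equation}\label{mix}
|F|\,2^{-\lfloor t/\bar t\rfloor},\qquad \bar t=\e^{-CK^C}.
\end{equation}
In particular, $A$ is robustly selected.
\end{theo}

The bias of the noise thus affects the time and the population size needed for selection, but not the outcome. The next statement is immediate from (\ref{dens}).

\begin{cor}
If $A$ is half-space dominant, then $X^A$ is low-noise ensemble stable for every family of $(\e,\delta)$-rules with $\e\to0$. If $K\le K_0$ along the family, then $X^A$ is also the only stochastically stable configuration on every torus of side at least $CK_0^C$.
\end{cor}

Suppose that every agent plays a two-player game with each member of a centrally symmetric set of neighbors. Then $N_u$ contains half of his opponents, so a strictly $1/2$-dominant strategy is half-space dominant.

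Next let $S=\{A,B\}$, and call $g(Y)=\nu(A,Y)-\nu(B,Y)$ the {\bf advantage} of $A$. Suppose that the game has the potential $\sum_F J_F\,1\{X=A\mbox{ on }F\}$, where $J$ is translation invariant and $F$ runs over nonempty sets of diameter at most $r$. This means that
$$g(Y)=\sum_{F\ni0}J_F\,1\{Y=A\mbox{ on }F\setminus\{0\}\}.$$

\begin{cor}
In such a potential game, suppose that $g$ is nondecreasing in the set of $A$-players and that $X^A$ has a larger potential per site than $X^B$. Then $A$ is half-space dominant.
\end{cor}

\begin{proof}
Let $Y$ equal $A$ exactly on $N_u$. Each $F$ has exactly one translate which contains $0$ and lies in $N_u\cup\{0\}$, namely the one whose highest point in the direction $u$ is the origin. So $g(Y)$ is the sum of $J_F$ over translation classes. This is the difference of the potentials per site, which is positive. Monotonicity of $g$ completes the proof.
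\end{proof}

The identity used here is familiar in the theory of crystal growth as the property of a kink site.

In the three-player game of \cite{mie}, the advantage of $A$ against the pairs $AA$, $AB$, $BB$ is respectively
\begin{equation}\label{game}
a,\qquad -b,\qquad -c\qquad (a,c>0).
\end{equation}
On the triangular lattice, a linear image of $\Z^2$, an agent plays on six triangles. Against three consecutive $A$-players and three $B$-players his advantage is $2(a-b-c)$. So for $-a\le b\le c$ and $a>b+c$, the strategy $A$ is selected for every small noise, whether or not the dynamics is reversible.

In the nonpotential game of \cite{mie}, an agent on $\Z$ plays once, with his left and right neighbors. Here $A$ is half-space dominant when $b<0$, so $X^A$ is ensemble stable however large $c$ is. For log-linear noise with $a<c$, Theorem 6 of \cite{mie} shows that $X^B$ is stochastically stable on circles whose length may grow without bound as $b\uparrow0$. Hence the lower bound on the size of the torus in Theorem 1 must depend on $K$.

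\section{Stability of droplets}

In Sections 4--6, $C$ denotes constants which depend only on $d$ and $r$ and may change from line to line. We take $\e$ small in terms of $d$ and $r$, and write $\lambda=\log(1/\e)\ge1$.

Give every revision an independent mark, uniform in $[0,1)$. The player divides $[0,1)$ into intervals of lengths $p(s|Y)$, with the interval of $A$ first, and adopts the strategy whose interval contains the mark. This couples all initial configurations. A revision is a {\bf seed} if its mark is below $\delta$, and a {\bf fault} if its mark is at least $1-\e$. Half-space dominance gives the following rule.

\medskip\noindent
(R) A player $x$ adopts $A$ at every seed. He also adopts $A$ at every revision which is not a fault, provided that $x+N_u$ plays $A$ for some generic $u$.
\medskip

This section uses only (R). We regard the torus of side $n$ as $\Z^d$ with $n$-periodic revisions and marks. Disjoint time intervals are then still independent. Up to the level $k$ defined below, spatial independence is used only inside balls of radius $3RL^k$. Thus all estimates up to that level hold also on tori with
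\begin{equation}\label{torus}
n>6RL^k .
\end{equation}

Let
$$P=\Big\{\sum_{y\in N\setminus\{0\}}t_yy:\ 0\le t_y\le1\Big\},\qquad R=\max_{z\in P}|z|\ge r .$$
There are finitely many sets $N_u$. Represent each of them by one generic unit vector, and let $\eta\in(0,1]$ be the minimum of $|u\cdot y|$ over these vectors and $y\in N\setminus\{0\}$. Fix an integer $L\ge2(6R/\eta+1)$, so that $L\ge14$. The droplets are the sets $Q_k=L^kP\cap\Z^d$, $k\ge0$.

\begin{lemma}
For every $z\in Q_k$ there is a generic $u$ such that $z+y_1+\dots+y_m\in Q_k$ whenever $m\le L^k$ and $y_1,\dots,y_m\in N_u$.
\end{lemma}

\begin{proof}
Write $z=\sum t_yy$ with $0\le t_y\le L^k$ and $\sum t_y$ minimal. The convex hull of $\{y:t_y>0\}$ does not contain $0$, since otherwise we could decrease $\sum t_y$. So some generic $u$ has $u\cdot y>0$ whenever $t_y>0$. Then $t_y=0$ on $N_u$, and each of these coefficients may be raised to any value up to $L^k$.
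\end{proof}

For $k\ge1$, call a set {\bf $k$-small} if it is empty or has diameter at most $6RL^{k-1}$.

\begin{defi}
A site $x$ is {\bf $0$-occupied} if everybody in $x+Q_0$ plays $A$. For $k\ge1$, it is {\bf $k$-occupied} if the sites of $x+Q_k$ which are not $(k-1)$-occupied form a $k$-small set.
\end{defi}

Occupancy is preserved when more players use $A$. If everybody in $D(x,2RL^k)$ plays $A$, then $x$ is $k$-occupied.

Let $T_0=\lceil\lambda\rceil$ in the sequential case and $T_0=1$ in the parallel case. For $k\ge1$ let $T_k=3L^kT_{k-1}$, so that $T_k/T_0\le e^{Ck^2}$. A {\bf $k$-cell} is a pair $(x,t)$ with $t$ a multiple of $T_k$. For $k\ge1$, its time interval $(t,t+T_k]$ consists of $3L^k$ {\bf steps} of length $T_{k-1}$. Its {\bf subcells} are the $(k-1)$-cells $(z,s)$ with $z\in D(x,2RL^k)$ and $t\le s<t+T_k$.

A $0$-cell $(x,t)$ is {\bf good} if during $(t,t+T_0]$ every player in $D(x,3R)$ revises, and none of these revisions is a fault. For $k\ge1$, a $k$-cell is good if its bad subcells all belong to one step and their sites form a $k$-small set. A cell is {\bf bad} if it is not good.

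By induction, goodness of a $k$-cell $(x,t)$ is determined by the revisions in $D(x,3RL^k)\times(t,t+T_k]$. A bad cell therefore has two bad subcells which are determined by disjoint regions. There are at most $C^k$ subcells, so the probability $p_k$ that a $k$-cell is bad satisfies
\begin{equation}\label{rec}
p_0\le C\lambda\e,\qquad p_k\le(C^kp_{k-1})^2 .
\end{equation}
More generally, suppose that $\beta_0\le C\lambda\e$ and $\beta_k\le(\lambda^de^{Ck^2}\beta_{k-1})^2$. Then
$$2^{-k}\log\beta_k\le\log\beta_0+\sum_{i\ge1}2^{1-i}(d\log\lambda+Ci^2)\le\log(C\lambda^{2d+1}\e).$$
So for small $\e$ and all $k\ge0$,
\begin{equation}\label{dexp}
\beta_k\le\e^{(2/3)2^k},\qquad\mbox{and in particular}\qquad p_k\le\e^{(2/3)2^k}\le\e^{2^{k-1}} .
\end{equation}

The next lemma shows that a droplet maintains itself, and that droplets obey the half-space rule.

\begin{lemma}
(a) Let $k\ge0$ and let the $k$-cell $(x,t)$ be good. Suppose that at time $t$ either $x$ is $k$-occupied, or all sites of $x+N_u$ are $k$-occupied for some generic $u$. Then $x$ is $k$-occupied at time $t+T_k$.

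(b) Let $k\ge1$, and consider $L^k$ consecutive steps in which all $(k-1)$-cells with sites in $x+Q_k$ are good. Suppose that at the beginning, the sites of $x+Q_k$ which are not $(k-1)$-occupied are covered by two $k$-small sets. Then at the end, all sites of $x+Q_k$ are $(k-1)$-occupied.
\end{lemma}

\begin{proof}
Let $k=0$. By Lemma 1 and (R), a translate of $Q_0$ which plays $A$ continues to do so as long as it has no fault. This settles the first case of (a). In the second case it shows that, for every $z\in x+Q_0$, the set $z+N_u$ plays $A$ during the whole interval. So $z$ plays $A$ from his first revision on.

Now assume (a) at level $k-1$, and write ``occupied'' for ``$(k-1)$-occupied''. We look only at the ends of steps. A site can cease to be occupied only when its $(k-1)$-cell is bad.

To prove (b), suppose that $z_0\in x+Q_k$ is unoccupied at the end. Take the representative $u$ given by Lemma 1 for $z_0-x$. By (a), some $z_1\in z_0+N_u$ was unoccupied one step earlier. Then some $z_2\in z_1+N_u$ was unoccupied two steps earlier, and so on. We obtain $z_0,\dots,z_{L^k}$, which all lie in $x+Q_k$ by Lemma 1. They were all unoccupied at the beginning. The numbers $u\cdot z_i$ decrease by at least $\eta$ each time. So a $k$-small set contains at most $6RL^{k-1}/\eta+1\le L^k/2$ of these $L^k+1$ sites, a contradiction.

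To prove (a) at level $k$, let $Z=\{x\}$ in the first case and $Z=x+N_u$ in the second. The sets $x+Q_k$ and $z+Q_k$, $z\in Z$, lie in $D(x,2RL^k)$. Let $E$ be the $k$-small set of sites of bad subcells. At the end of every step, the unoccupied sites of $z+Q_k$ are covered by $E$ and by the $k$-small set of those unoccupied at time $t$.

Among the $3L^k$ steps there are $L^k+1$ consecutive ones without bad subcells. By (b), after the first $L^k$ of them all sets $z+Q_k$, $z\in Z$, are fully occupied. By (a) at level $k-1$, after one more step $x+Q_k$ is fully occupied. Later only sites of $E$ can become unoccupied. Hence $x$ is $k$-occupied at time $t+T_k$.
\end{proof}

We will pass between levels in both directions. Let $\ell<k$ and
$$Q_{\ell,k}=Q_{\ell+1}+\dots+Q_k\subset D(0,2RL^k).$$

\noindent
(U) If all sites of $x+Q_{\ell,k}$ are $\ell$-occupied, then $x$ is $k$-occupied. This follows from the definition.

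\medskip\noindent
(D1) Let $x$ be $k$-occupied at a multiple $t$ of $T_k$, and let all subcells of $(x,t)$ with sites in $x+Q_k$ be good. Then all sites of $x+Q_k$ are $(k-1)$-occupied at times $t+T_k-T_{k-1}$ and $t+T_k$. This follows from Lemma 2.

\medskip\noindent
(D2) Let $x$ be $k$-occupied at a multiple $t$ of $T_k$. Let all $i$-cells, $\ell\le i<k$, with sites in $D(x,2RL^k)$ and times in $[t,t+T_k)$ be good. Then all sites of $x+Q_{\ell,k}$ are $\ell$-occupied at time $t+T_k$. This follows by iterating (D1).

\section{Growth of droplets}

Let $\xi$ be the process with two strategies in which a revising player adopts $A$ exactly when (R) requires it. If $\xi$ starts without $A$-players, then $\xi_x(t)=A$ implies $X_x(t)=A$, simultaneously for all initial configurations of $X$. In this section occupancy refers to $\xi$.

Large droplets are unlikely to be created directly by seeds. We build them from much smaller droplets, by induction on the dimension of the face to be filled.

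For $0\le j\le d$, a {\bf $j$-flag} is an orthonormal sequence $u_1,\dots,u_{d-j}$. Let $V$ be the $j$-dimensional subspace orthogonal to it. Let $H$ be the set of $x\in\Z^d\setminus V$ for which the first nonzero term of $(u_1\cdot x,\dots,u_{d-j}\cdot x)$ is negative. For $j=d$ the set $H$ is empty. Put
$$\tau_k=T_k\big\lceil\e^{-2^{k/2}}\big\rceil .$$

\begin{prop}
For $0\le j\le d$ there is $C_j=C_j(d,r)$ such that the following holds for all $k\ge C_j(1+\log K)$ and all $j$-flags. If all sites of $H\cap D(0,5RL^k)$ are $k$-occupied at time $0$, then
$$\PP(\mbox{the origin is not $k$-occupied at time }\tau_k)\le\e^{2^{k-2}} .$$
\end{prop}

The proof uses the fact that a large ball looks locally like a half-space.

\begin{lemma}
Let $V$ be a subspace of dimension $j\ge1$, let $\rho\ge1$, and let $x\in V$ satisfy $|x|>(2\rho)^{d+1}$. There is a unit vector $u\in V$ such that $|x+z|<|x|$ for all $z\in V\cap D(0,\rho)$ with $u\cdot z<0$.
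\end{lemma}

\begin{proof}
Let $G=\{z\in V\cap D(0,\rho):|x+z|\ge|x|\}$. If there is no such $u$, then $0$ is an interior point, in $V$, of the convex hull of $G$. Each facet of this hull contains linearly independent points $z_1,\dots,z_j\in G$. The distance from $0$ to the hyperplane of the facet is the volume of the parallelepiped spanned by $z_1,\dots,z_j$, divided by that of the one spanned by $z_2-z_1,\dots,z_j-z_1$. The first volume is at least $1$, because its square is a positive integer. The second is at most $(2\rho)^{j-1}$.

So the hull contains the point $-(2\rho)^{1-d}x/|x|$, and some $z\in G$ has $z\cdot x<-4\rho^2$. Then $|x+z|^2-|x|^2<-8\rho^2+\rho^2<0$, which contradicts $z\in G$.
\end{proof}

\noindent{\bf Proof of Proposition 1:} All inequalities below hold once $C_j$ is large enough. Let $\cal G$ be the event that all $k$-cells with sites in $D(0,5RL^k)$ and times in $[0,\tau_k)$ are good. By (\ref{dexp}),
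\begin{equation}\label{G}
\PP({\cal G}^c)\le C^k\e^{2^{k-1}-2^{k/2}}\le\tfrac12\e^{2^{k-2}} .
\end{equation}
On $\cal G$, the set $H_0=H\cap D(0,5RL^k)$ is $k$-occupied at all multiples of $T_k$ up to $\tau_k$. If the origin is $k$-occupied at one of these times, it is so at $\tau_k$.

For $j=0$, take $u=u_1+\theta u_2+\dots+\theta^{d-1}u_d$ with small $\theta>0$. It is generic and $N_u\subset H_0$, so Lemma 2(a) proves the claim.

Let $j\ge1$ and assume the claim for $j-1$. For a level $\ell\ge1$ put
$$\rho=5RL^\ell,\qquad\sigma=(2\rho)^{d+1}.$$
Fix $C_*=C_*(d,r)\ge1$ such that $|D(0,\sigma+2RL^\ell)|\le2^{C_*\ell}$ for all $\ell\ge1$, and take $\ell=\lfloor k/(8C_*)\rfloor$. This ball then has at most $2^{k/8}$ sites and radius less than $L^k$. Also $\rho\le RL^k$, $K+2\le2^{k/8}$, and the inductive hypothesis applies at level $\ell$.

Choose $y\in Q_{\ell,k}$ for which $(u_1\cdot y,\dots,u_{d-j}\cdot y)$ is lexicographically largest. For $j=d$ choose any $y\in Q_{\ell,k}$. Let $V_0=V\cap D(0,\sigma)$. List the other sites of $V\cap D(0,4RL^k)$ as $x_1,\dots,x_m$, in the order of nondecreasing length, and let $V_i=V_0\cup\{x_1,\dots,x_i\}$. Then $m\le C^k$, and by the choice of $y$,
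\begin{equation}\label{cover}
Q_{\ell,k}\subset y+(H_0\cup V_m)\subset D(0,7RL^k).
\end{equation}

We describe one attempt to occupy the origin, starting at time $0$ from any configuration in which $H_0$ is $k$-occupied. Its duration $s$ and its intermediate times $t_0,\dots,t_m\le s$ are
$$s=T_k\big(2+m\lceil\e^{-2^{\ell/2}}\rceil\big),\qquad t_i=T_k+T_\ell+i\tau_\ell .$$

Let $\Sigma$ be the event that during $(t_0-T_0,t_0]$ every player in $D(y,\sigma+2RL^\ell)$ revises, and all these revisions are seeds. For one player this has probability at least $\e^2\delta$, so
$$\PP(\Sigma)\ge\e^{(K+2)2^{k/8}}\ge\e^{2^{k/4}} .$$

Let ${\cal G}'$ be the event that all cells of levels $\ell,\dots,k-1$ with sites in $D(0,7RL^k)$ and times in $[0,s)$ are good. Its complement has probability at most $e^{Ck^2}\e^{2^{\ell-1}-2^{\ell/2}}\le1/4$. Replace the revisions in the region defining $\Sigma$ by an independent sample conditioned on $\Sigma$. Every good $0$-cell stays good, and hence so does every good cell of any level. Therefore $\PP({\cal G}'|\Sigma)\ge\PP({\cal G}')\ge3/4$.

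For $1\le i\le m$, let ${\cal F}_i$ be the event that $y+(H_0\cup V_{i-1})$ is $\ell$-occupied at time $t_{i-1}$, but $y+x_i$ is not $\ell$-occupied at time $t_i$. Apply Lemma 3 to $x_i$ and append the resulting vector $u$ to the flag. The new $(j-1)$-flag has the half-space
$$H'=H\cup\{z\in V\cap\Z^d:u\cdot z<0\}.$$
Let $z\in H'\cap D(0,\rho)$. If $z\in H$, then $x_i+z\in H_0$. Otherwise $x_i+z\in V$ and $|x_i+z|<|x_i|$, so $x_i+z\in V_{i-1}$. Thus the inductive hypothesis applies around $y+x_i$ at time $t_{i-1}$. Since $\Sigma$ is determined by time $t_0$, the Markov property gives
$$\sum_{i=1}^m\PP({\cal F}_i|\Sigma)\le C^k\e^{2^{\ell-2}}\le1/4 .$$

Suppose that $\Sigma$ and ${\cal G}'$ occur and no ${\cal F}_i$ occurs. By (D2), the set $y+H_0$ is $\ell$-occupied at time $T_k$. The seeds make $y+V_0$ $\ell$-occupied at time $t_0$. By Lemma 2(a), a site of $D(0,7RL^k)$ which is $\ell$-occupied at a multiple of $T_\ell$ is so at all later multiples up to $s$. By induction on $i$, the set $y+(H_0\cup V_i)$ is $\ell$-occupied at time $t_i$, and so at time $s$. By (\ref{cover}) and (U), the origin is $k$-occupied at time $s$. Hence an attempt succeeds with probability at least $\frac12\e^{2^{k/4}}$.

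We have $s/T_k\le\e^{-2^{k/4}}$, so at least $\frac12\e^{2^{k/4}-2^{k/2}}$ consecutive attempts fit into $[0,\tau_k]$. By the Markov property, the probability that each of them starts with $H_0$ $k$-occupied and fails is at most
$$\exp\Big(-\tfrac14\e^{2\cdot2^{k/4}-2^{k/2}}\Big)\le\tfrac12\e^{2^{k-2}} .$$
Together with (\ref{G}), this proves the proposition. \hfill$\Box$

\section{Uniqueness of the stationary state}

It remains to show that the rare players who do not use $A$ cannot carry information about the initial configuration. We return to the process $X$.

A {\bf chain} from $z_0$ to $x$ in a time interval is a sequence of revisions at increasing times in that interval, at sites $z_1,\dots,z_m=x$ with $z_{i-1}\in z_i+N$. We allow $m=0$ when $z_0=x$. The final strategy of $x$ depends only on the initial strategies at the starting points of chains to $x$.

In the sequential dynamics, the expected number of chains to $x$ with $m$ revisions in an interval of length $T$ is $(|N|T)^m/m!$. This is at most $e^{-m}$ for $m\ge8|N|T$. So with $v=8r|N|$,
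\begin{equation}\label{speed}
\PP(\mbox{some chain to $x$ starts outside }D(x,s))\le e^{-s/r}\quad\mbox{for }s\ge vT .
\end{equation}
In the parallel dynamics this probability is zero.

Let $R_k=2vT_k$. Call a $k$-cell $(x,t)$ {\bf erasing} if it is good and $X_x(t+T_k)$ has the same value for all configurations at time $t$ in which $D(x,R_k)$ is $k$-occupied. This event is determined by the revisions in $(t,t+T_k]$. Let $q_k$ be the probability that a $k$-cell is not erasing.

\begin{lemma}
For all $k\ge0$ we have $q_k\le\e^{2^{k-1}}$.
\end{lemma}

\begin{proof}
A good $0$-cell is erasing, since the value in question is $A$. So $q_0=p_0$. For $k\ge1$, we claim that $(x,t)$ is erasing if the following hold.
\begin{itemize}
\item[(i)] The $k$-cells $(z,t)$ with $z\in D(x,R_k)$ are good.
\item[(ii)] The non-erasing $(k-1)$-cells with sites in $D(x,R_k+2RL^k)$ and times in $[t,t+T_k)$ all belong to one step.
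\item[(iii)] All chains to $x$ in $(t,t+T_k]$ start in $D(x,vT_k)$.
\end{itemize}
By (ii), there are $L^k+1$ consecutive steps without such non-erasing cells. Start from any configuration in which $D(x,R_k)$ is $k$-occupied. By (i), as in the proof of Lemma 2(a), the hypothesis of Lemma 2(b) holds at the beginning of these steps for every $z+Q_k$ with $z\in D(x,R_k)$. So after $L^k$ of them, $D(x,R_k)$ is $(k-1)$-occupied. After one more, the strategies in $D(x,R_k-R_{k-1})$ are the same for all starting configurations considered. Since $R_k-R_{k-1}\ge vT_k$, the claim follows from (iii).

The ball in (ii) has at most $\lambda^de^{Ck^2}$ sites, and different steps are independent. In the sequential case $T_k\ge2^k\lambda$, so (\ref{speed}) gives, in both cases,
$$q_k\le\lambda^de^{Ck^2}p_k+(\lambda^de^{Ck^2}q_{k-1})^2+\e^{2^k}.$$
By (\ref{rec}) and $p_{k-1}\le q_{k-1}$, the numbers $\beta_k=\max(q_k,\e^{2^k})$ satisfy the recursion which leads to (\ref{dexp}).
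\end{proof}

\noindent{\bf Proof of Theorem 1:} Take $k=\lceil C(1+\log K)\rceil$ with $C$ large, and let
$$t_*=\tau_k+T_k\le\e^{-2^{k/2}-Ck^2}.$$
With a suitable constant in the theorem, $t_*\le\bar t$ and (\ref{torus}) holds.

Start $\xi$ without $A$-players. By Proposition 1 with $j=d$, a given site is $k$-occupied at time $\tau_k$, simultaneously for all initial configurations of $X$, except with probability $\e^{2^{k-2}}$.

For given revisions and marks, $X_0(t)$ is almost surely a function of finitely many initial strategies. Let $I(t)$ be the set of sites on which it really depends. By the preceding paragraph and Lemma 4,
$$\PP(I(t_*)\ne\emptyset)\le|D(0,R_k)|\,\e^{2^{k-2}}+q_k\le\e^{2^{k-3}} .$$
By (\ref{speed}), $\EE|I(t_*)|^2\le Ct_*^{2d}$. The Cauchy--Schwarz inequality gives
$$\EE|I(t_*)|\le Ct_*^d\,\e^{2^{k-4}}\le1/2 .$$
The evolutions over consecutive intervals of length $t_*$ are independent and translation invariant in law. Composing them, we get $\EE|I(mt_*)|\le2^{-m}$. If $t\ge mt_*$, we apply this to the last $mt_*$ units of time and obtain $\PP(I(t)\ne\emptyset)\le2^{-m}$.

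A stationary state $\mu$ exists by compactness. Coupling any initial configuration with a sample from $\mu$ gives (\ref{mix}), and hence uniqueness.

Finally, start from $\mu$ and apply (D1) at the origin at times $t_*-T_i$, for $i=k,k-1,\dots,1$. If the origin is $k$-occupied at time $\tau_k=t_*-T_k$ and all subcells involved are good, then it is $0$-occupied at time $t_*$. By (\ref{dexp}),
$$\mu(X_0\ne A)\le\e^{2^{k-2}}+\sum_{i=1}^kC^ip_{i-1}\le C\e^{2/3}\le\sqrt\e .$$
This proves (\ref{dens}). \hfill$\Box$

\section{Nonpotential coordination games}

From now on $\Lambda=\Z^d$ and $S=\{A,B\}$. By a {\bf coordination game} we mean a game with three properties: the best response $f(Y)$ is always unique; if $f(Y)=A$, it remains $A$ when some $B$-players switch to $A$; and both $X^A$ and $X^B$ are fixed by $f$. No potential is assumed. Every nonconstant monotone binary cellular automaton is the best-response rule of such a game.

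Call $F\subset N$ an {\bf $A$-set} if $f(Y)=A$ whenever $Y=A$ on $F$, and define {\bf $B$-sets} in the same way. A set is an $A$-set exactly when its complement is not a $B$-set. Therefore we may define
\begin{equation}\label{h}
h(u)=\max_{A\mbox{\scriptsize-sets }F}\ \min_{y\in F}\,(-u\cdot y)=\min_{B\mbox{\scriptsize-sets }G}\ \max_{y\in G}\,(-u\cdot y).
\end{equation}
This is the front speed used in the theory of growth models \cite{gg}. If $A$ occupies $\{x:u\cdot x\le0\}$, then after one parallel round of best responses it occupies $\{x:u\cdot x\le h(u)\}$. For generic $u$, we have $h(u)>0$ exactly when $N_u$ is an $A$-set. Since $N_u$ is locally constant, $A$ is half-space dominant exactly when $h>0$ on a dense set.

\begin{theo}
In a coordination game with parallel dynamics, $A$ is robustly selected if and only if there is $w\in\RR^d$ such that
\begin{equation}\label{crit}
h(u)>u\cdot w\quad\mbox{for a dense set of }u\in\RR^d .
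\end{equation}
If there is no such $w$, then for every $\e<1/2$ there are $\delta>0$ and an $(\e,\delta)$-rule with a stationary state $\mu$ for which $\mu(X_0=A)\le\e$.
\end{theo}

A coordination game is {\bf centrally symmetric} if $f$ is invariant under $y\mapsto-y$. In a game without inertia and for generic $u$, let $\kappa(u)$ be the best response when $N_u$ plays $A$ and $-N_u$ plays $B$.

\begin{theo}
Consider a centrally symmetric coordination game without inertia, with sequential or parallel dynamics.

(a) If $\kappa(u)=A$ for all generic $u$, then $A$ is robustly selected.

(b) If $\kappa(u)=B$ for all generic $u$, then $B$ is robustly selected.

(c) Otherwise, for every $\theta>0$ there is $\e_1>0$ such that every $(\e,\delta)$-rule with $\e\le\e_1$ has stationary states $\mu^A$ and $\mu^B$ with $\mu^A(X_0=A)\ge1-\theta$ and $\mu^B(X_0=B)\ge1-\theta$.
\end{theo}

We use the following form of Toom's stability theorem \cite{toom}.

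\medskip\noindent{\bf Toom's theorem.} {\em Let $\Gamma_0,\dots,\Gamma_m$ be finite nonempty subsets of $\Z^d$ whose convex hulls have no common point. Consider a random set of space-time points, called errors, which contains any given $l$ points with probability at most $\pi^l$. Let $\zeta(z,j)\in\{0,1\}$ satisfy $\zeta(\cdot,0)=0$. Suppose that $\zeta(z,j+1)=1$ is possible only if $(z,j)$ is an error, or if for every $i$ there is $y\in\Gamma_i$ with $\zeta(z+y,j)=1$. Then $\sup_{z,j}\PP(\zeta(z,j)=1)$ is bounded by a function of $\pi$ and the sets $\Gamma_i$ which tends to $0$ with $\pi$.}

\begin{prop}
Let $u_0+\dots+u_m=0$. Let $G_0,\dots,G_m$ be $B$-sets with $u_i\cdot y\ge0$ on $G_i$ and $u_0\cdot y>0$ on $G_0\setminus\{0\}$. Assume one of the following.

(a) $0\notin G_0$, and the dynamics is sequential or parallel.

(b) The dynamics is parallel, and $p(B|Y)\ge\e$ for all $Y$, with $\e>0$ fixed.

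\noindent Suppose that $p(A|Y)\le\alpha$ whenever $f(Y)=B$, and start from $X^B$. Then $\sup_t\PP(X_0(t)=A)\to0$ as $\alpha\to0$, uniformly over such rules.
\end{prop}

\begin{proof}
We use the marks of Section 4, extended to negative times, and put $X(t)=X^B$ for $t\le0$. Call a revision a {\bf slip} if its mark is below $\alpha$. If $z$ adopts $A$ at a revision which is not a slip, then each set $z+G_i$ contained an $A$-player just before. In case (b), $B$ is adopted at every fault.

Fix a site $x$ and a time interval of large integer length $T$. An $i$-path starts from $x$ at the end of the interval and runs backward to its beginning. At every revision of its current site $z$, it jumps to a site of $z+G_i$. If $x$ plays $A$ at the end and no $i$-path meets a slip, then $A$ is played along the whole of some $i$-path. The displacement $\Delta_i$ of this path satisfies $u_i\cdot\Delta_i\ge0$.

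Call a $0$-path {\bf slow} if it makes fewer than $\gamma T$ nonzero jumps and, in case (b), meets no fault. We claim that for a small fixed $\gamma>0$ and large $T$, a slow path exists with probability at most $e^{-\gamma T}$.

In the parallel case of (a) there are no slow paths. In the sequential case, prescribe $l=\lceil\gamma T\rceil$ jumps, in at most $|N|^l$ ways. The waiting times between them are independent exponential variables of mean one. Their sum is at least $T$ with probability at most $2^le^{-T/2}$. In case (b) there are at most $\sum_{l<\gamma T}\binom Tl|N|^l$ paths with so few nonzero jumps, and each avoids faults with probability $(1-\e)^T$. The claim follows in each case.

Divide space into cubes $nz+[0,n)^d$, and time into intervals of length $T=Mn$, where $M$ and $n$ are integers. The time grid starts at a nonpositive time and can be made to pass through any prescribed time $t$. Let $\zeta(z,j)=1$ if the cube $z$ contains an $A$-player at the $j$-th grid time.

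Call $(z,j)$ an error if, for some $x$ in the cube, one of three events occurs in the following interval: a chain to $x$ starts outside $D(x,vT)$; there is a slip in $D(x,vT)$; or there is a slow path from $x$. By (\ref{speed}), an error has probability at most
\begin{equation}\label{err}
n^d\,(e^{-T}+CT^{d+1}\alpha+e^{-\gamma T}).
\end{equation}
It is determined by the revisions in that interval within distance $vT$ of the cube. So from any finite set of points $(z,j)$ we can select a fixed fraction, depending on $M$ but not on $n$, whose error events are independent.

Choose $\eta_0>0$ with $u_0\cdot y\ge\eta_0$ on $G_0\setminus\{0\}$. Suppose that $\zeta(z,j+1)=1$ and $(z,j)$ is not an error. Then the paths described above exist, with $|\Delta_i|\le vT$ and $u_0\cdot\Delta_0\ge\gamma\eta_0T$. The $i$-th path ends in a cube $z+y_i$ with $\zeta(z+y_i,j)=1$ and $|ny_i-\Delta_i|\le n\sqrt d$. Hence $|y_i|\le vM+\sqrt d$, and
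$$u_0\cdot y_0\ge\gamma\eta_0M-|u_0|\sqrt d,\qquad u_i\cdot y_i\ge-|u_i|\sqrt d\quad(i\ge1).$$
Fix $M$ so large that the right-hand sides have a positive sum. Let $\Gamma_i$ consist of the sites of a sufficiently large fixed ball which satisfy the $i$-th inequality. Since $\sum u_i=0$, the convex hulls of the $\Gamma_i$ have no common point. We can make (\ref{err}) arbitrarily small by taking $n$ large and then $\alpha$ small. Toom's theorem completes the proof.
\end{proof}

A bound on $\sup_t\PP(X_0(t)=A)$ passes to any limit point of the time averages of the law of $X(t)$. Such a limit point is a stationary state.

\medskip\noindent{\bf Proof of Theorem 2:} Let
$$W=\{w\in\RR^d:\ u\cdot w\le h(u)\mbox{ for all }u\}.$$
By (\ref{h}), $\RR^d$ is covered by finitely many rational polyhedral cones, on each of which $h(u)=-u\cdot y$ for a fixed $y\in N$. In the definition of $W$ it suffices to take integer generators $u$ of these cones. So $W$ is a rational polytope, possibly empty.

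By continuity, every $w$ satisfying (\ref{crit}) lies in $W$. If $W$ has more than one point, it contains a rational $w$ with $-w\notin N$. Then $h(u)-u\cdot w$ is nonnegative, and it can vanish only on the hyperplanes $u\cdot(y+w)=0$, $y\in N$. So this $w$ satisfies (\ref{crit}). It follows that if (\ref{crit}) has a solution, it has a rational one.

For rational $w$ we can pass to a moving frame. Choose an integer $q\ge1$ with $qw\in\Z^d$, and put
$$X'_{q(x-tw)}(t)=X_x(t).$$
Then $X'$ follows the parallel dynamics in which the neighbor $y$ is replaced by $q(y+w)$. On the whole of $\Z^d$, this dynamics consists of $q^d$ independent copies of the original one. It is given by an $(\e,\delta)$-rule for a coordination game of some range $r'$, with front speed $h'(u)=q(h(u)-u\cdot w)$.

Suppose that (\ref{crit}) holds with $w$ rational. Then $A$ is half-space dominant in the new game, and Theorem 1 applies. The stationary state $\mu'$ is translation invariant, by uniqueness. By (\ref{mix}), for every finite $F$ the law of $(X_x(t))_{x\in F}$ converges to the law of $(X'_{qx})_{x\in F}$ under $\mu'$, exponentially fast and uniformly in the initial configuration. So $A$ is robustly selected.

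Suppose now that (\ref{crit}) has no solution, so that $W$ has at most one point. Consider the rule which chooses $B$ with probability $\e$ when $f(Y)=A$, and chooses $A$ with probability $\delta$ when $f(Y)=B$. It suffices to show that, starting from $X^B$, we have $\sup_t\PP(X_0(t)=A)\to0$ as $\delta\to0$.

If $W$ is empty, Farkas' lemma gives vectors $u_i$ with $\sum u_i=0$ and $\sum h(u_i)<0$. By (\ref{h}), there are $B$-sets $G_i$ with $u_i\cdot y\ge-h(u_i)$ on $G_i$. Adding these inequalities shows that the convex hulls of the $G_i$ have no common point. Toom's theorem applies directly, with the marks below $\delta$ as errors.

If $W=\{w\}$, then $w$ is rational and $h(u)=u\cdot w$ on a nonempty open set. Passing to the moving frame does not change $\PP(X_0(t)=A)$, so we may assume that $w=0$. Take a generic $u_0$ with $h(u_0)=0$. Among the finitely many inequalities defining $W$, those with $h(u)=0$ already define $\{0\}$, because the others hold near $0$. By Farkas' lemma their vectors $u$ positively span $\RR^d$. So $-u_0=u_1+\dots+u_m$ with $h(u_i)=0$.

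By (\ref{h}), there are $B$-sets $G_i$ with $u_i\cdot y\ge0$ on $G_i$, $0\le i\le m$. The inequality is strict on $G_0\setminus\{0\}$, since $u_0$ is generic. Proposition 2(b), with $\alpha=\delta$, completes the proof. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem 3:} In cases (a) and (b), the strategy in question is half-space dominant by monotonicity, and Theorem 1 applies.

In case (c), take a generic $u$ with $\kappa(u)=B$. Since there is no inertia, $G_0=-N_u$ is a $B$-set. By central symmetry, so is $G_1=N_u$. Proposition 2(a), with $u_0=u$, $u_1=-u$, and $\alpha=\e$, gives $\mu^B$. Exchanging the two strategies gives $\mu^A$. \hfill$\Box$

\medskip
For the potential games of Section 3, the proof of Corollary 2 shows that $\kappa(u)$ does not depend on $u$. So case (c) cannot occur for them. It does occur for three-player games.

Let each agent on $\Z^2$ play the game (\ref{game}) twice: once with his northern and eastern neighbors, and once with his southern and western neighbors. Assume that $-a<b<c$ and that there are no ties. If a generic line through the agent separates the two pairs, the advantage of $A$ is $a-c$. Otherwise the line splits both pairs, and the advantage is $-2b$. Theorem 3 gives the following low-noise phase diagram.
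\begin{center}
\begin{tabular}{c|cc}
 & $b<0$ & $b>0$\\ \hline
$a>c$ & $A$ is robustly selected & both equilibria persist\\
$a<c$ & both equilibria persist & $B$ is robustly selected
\end{tabular}
\end{center}
The region $a<c$, $b<0$ is the one in which \cite{mie} found that stochastic stability on a circle depends on the number of players. On the infinite line $A$ is selected there, by Theorem 1. In the plane, the long-run convention depends on the initial configuration for every sufficiently small noise.

\section{Summary}

In translation-invariant games of finite range, a half-space dominant strategy is selected by large populations at every sufficiently small positive noise. No potential is needed, and the mistakes may be arbitrarily biased. For two-strategy coordination games without ties, we characterized such selection in two settings. Under parallel updating it is equivalent to half-space dominance in a moving frame. For centrally symmetric games without inertia, under either updating, it is equivalent to half-space dominance itself, and if neither strategy has this property then both equilibria persist.

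Outside these settings Theorem 1 gives only a sufficient condition. We have not classified games with ties, games with more than two strategies, or games with inertia or without central symmetry under sequential updating.

\begin{thebibliography}{99}
\bibitem{foya} D. Foster and H. P. Young, Theoretical Population Biology 38 (1990) 219.
\bibitem{berlip} J. Bergin and B. L. Lipman, Econometrica 64 (1996) 943.
\bibitem{mie} J. Mi\c{e}kisz, Stochastic stability in spatial three-player games, arXiv:cond-mat/0409649 (2004).
\bibitem{toom} A. L. Toom, Stable and attractive trajectories in multicomponent systems, in Multicomponent Random Systems, R. L. Dobrushin and Ya. G. Sinai, eds. (Dekker, New York, 1980) 549.
\bibitem{blume} L. E. Blume, Games Econ. Behav. 5 (1993) 387.
\bibitem{ellis1} G. Ellison, Econometrica 61 (1993) 1047.
\bibitem{ellis2} G. Ellison, Review of Economic Studies 67 (2000) 17.
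\bibitem{lsv} I. H. Lee, A. Szeidl, and A. Valentinyi, Contagion and state dependent mutations, Advances in Theoretical Economics 3 (2003).
\bibitem{gray82} L. F. Gray, Z. Wahrsch. Verw. Gebiete 61 (1982) 389.
\bibitem{chen} H.-N. Chen, Ann. Probab. 20 (1992) 232; Ann. Probab. 22 (1994) 1195.
\bibitem{cdr} N. Crawford and W. De Roeck, Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-reversible perturbations, arXiv:1612.02620.
\bibitem{mst} I. Marcovici, M. Sablik, and S. Taati, Ergodicity of some classes of cellular automata subject to noise, arXiv:1712.05500.
\bibitem{gacs} P. G\'acs, J. Comput. System Sci. 32 (1986) 15.
\bibitem{schon} R. H. Schonmann, Ann. Probab. 20 (1992) 174.
\bibitem{bbms} P. Balister, B. Bollob\'as, R. Morris, and P. Smith, The critical length for growing a droplet, preprint (2022).
\bibitem{gray99} L. F. Gray, Toom's stability theorem in continuous time, in Perplexing Problems in Probability, M. Bramson and R. Durrett, eds. (Birkh\"auser, Boston, 1999) 331.
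\bibitem{chlee} S. Chakraborty and J. Y. Lee, Renormalization for robust memory without synchronization, arXiv:2610.40651 (2026).
\bibitem{gg} J. Gravner and D. Griffeath, Trans. Amer. Math. Soc. 340 (1993) 837.
\end{thebibliography}
\end{document}
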